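# A Theory of In-Context Learning without Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn and Goyal (2023) trace in-context learning to a property of the pretraining distribution: its grammar can iterate an operation cheaply, which makes prompts compressible. We ask what an ideal predictor can learn in context when the grammar cannot iterate. Contrary to an argument in their paper, a single small context-free grammar learns to copy every string. For any world model, a context-free grammar also learns every $d$-step chain of thought with $O(d)$ errors, which is optimal among all predictors. We then determine what richer grammars add. On a family of tasks identified by $t$ examples, with answers of length $d$, multiple context-free grammars need $t$ demonstrations if their fan-out exceeds $t$, and $\Theta(d)$ otherwise. Finally, a grammar of fan-out $k$ pays for a task $\lceil n/k\rceil$ times in a prompt of $n$ examples. In-context learning thus begins at the context-free level, whereas paying for a task only once is beyond every fixed fan-out.

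---

A language model performs *in-context learning* (ICL) when it infers a task from demonstrations in its prompt. Theories based on the pretraining distribution usually assume that documents contain repeated instances of a latent task, which the predictor identifies (Xie et al., 2022; Wies et al., 2023). Hahn and Goyal (2023) make this assumption quantitative. They bound the ideal predictor's errors by $O(R_n+\mathrm D[\tau_\phi])$. Here $\mathrm D[\tau_\phi]$ is the description length of the task, and the *Iteration Complexity* $R_n$ is the grammar's cost of repeating an operation $n$ times.

Probabilistic context-free grammars (PCFGs) have $R_n=\infty$. Hahn and Goyal argue informally that their predictors learn only hard-coded tasks, and cannot even copy a long answer shared by all demonstrations. They locate the missing ability in mildly context-sensitive grammars.

We ask how much grammar ICL requires. The answer depends on a distinction between predicting the *answer* and compressing the *prompt*. We contribute:

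1. context-free pretraining distributions that support ICL for exponentially many tasks (Theorems 1 and 2);
2. a threshold in the grammar's fan-out that governs the number of demonstrations needed (Theorem 3);
3. the exact leading-order cost of a repetitive prompt at every fan-out (Theorem 4).

| Generative process | Demonstrations needed | Cross-entropy of $n$ copies |
|---|---|---|
| finite-state | no number suffices | $n\,d\log N$ |
| context-free | $\Theta(d)$ | $n\,d\log N$ |
| fan-out $k\le t$ | $\Theta(d)$ | $\lceil n/k\rceil\,d\log N$ |
| fan-out $k>t$ | $t$ | $\lceil n/k\rceil\,d\log N$ |

*Table 1: Best performance of polynomial-size grammars over $N$ objects, for answers of large length $d$. The middle column concerns the tasks of Theorem 3. The last column gives the leading term in $d$.*

## 1 Learnability Bounds for Context-Free Grammars

### 1.1 Setup

**Predictor.** We use the setting of Hahn and Goyal. There is a universe $\Omega$ of $N\ge2$ objects. The alphabet $\Sigma$ consists of the objects and a separator $s\notin\Omega$. Documents are random strings of finite mean length $\Lambda$. Let $W(u)$ be the expected number of occurrences of $u$ in a document. The ideal predictor is

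$$M(v\mid u)=\frac{W(uv)}{W(u)},\qquad M(u)=\frac{W(u)}{2+\Lambda}.$$

**Prompts.** A task is a function $\phi:\Omega\to\Omega^d$. For distinct inputs $x_1,x_2,\dots$, the $m$-th prompt and its completion are

$$P_m=x_1\phi(x_1)s\;\cdots\;x_{m-1}\phi(x_{m-1})s\;x_m,\qquad Q_m=P_m\,\phi(x_m)s.$$

The zero-one loss is that of the prediction $\arg\max_y M(ys\mid P_m)$, over answers $y\in\Omega^d$. We call $P_m$ *solved* if $M(\phi(x_m)s\mid P_m)>1/2$. A solved prompt incurs no zero-one loss.

**Grammars.** We consider probabilistic multiple context-free grammars (Seki et al., 1991). Each nonterminal derives a tuple of at most $k$ strings, where $k$ is the *fan-out*. A rule builds its tuple by concatenating terminals and the components of its children, using each component once. PCFGs are the case $k=1$.

We write $K$ for the number of nonterminals. Each right-hand side has at most $r\ge2$ terminals and nonterminals in total. *Polynomial size* means that $K\le N^{O(1)}$, with $k$ and $r$ constant.

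### 1.2 Copying

The test case proposed by Hahn and Goyal is the *constant task* $\phi\equiv w$, for $w\in\Omega^d$.

**Theorem 1 (Copying).** *For every $\varepsilon\in(0,1)$ there is a PCFG with $O(N)$ rules such that, for every $d\ge1$, every $w\in\Omega^d$ and every prompt $P_m$ for $\phi\equiv w$ with at least $2d$ demonstrations,*

$$M(ws\mid P_m)\ge(1-\varepsilon)^2 .$$

*The inputs are arbitrary and may repeat.*

The proof is in Appendix A.2. The grammar is

$$\begin{aligned}
S&\to\circ\,S\;\mid\;\sigma\,s\bullet\bullet\,R\,B\,\underline{\sigma s}\\
B&\to\bullet\;\mid\;\sigma\,(\bullet R\,\bullet)\bullet\bullet\,R\,B\,\underline{\sigma}\\
R&\to s\;\mid\;\bullet\,R\,\bullet
\end{aligned}\tag{1}$$

Rules containing $\sigma$ are present for each $\sigma\in\Omega$. The nonterminal $\bullet$ derives any object, and $\circ$ derives any symbol. Underlined symbols form the answer. The parentheses are only for readability.

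**Remarks.** For $\varepsilon\le1/4$, the summed zero-one loss is at most $2d$. No finite-state process does the same. For a hidden Markov model with $K$ states, $M(\cdot\mid P_m)$ is always a mixture of the same $K$ distributions. At most $K$ answers can therefore ever receive probability above $1/2$.

**Proof Intuition.** A context-free grammar cannot match two copies of $w$, because the dependencies cross. It can, however, take each symbol from a different demonstration: the first from a recent one, the second from an earlier one, and so on. These dependencies are nested. The nonterminal $R$ reflects a position across a separator, and two reflections locate the next symbol without a counter.

The grammar treats the demonstrations themselves as noise. Since long documents are rare, the predictor expects the noise to end at the current query, where the answer follows.

### 1.3 Chain-of-Thought Prompting

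Fix a world model, that is, a set $\mathcal F$ of at least two functions $\Omega\to\Omega$. A *chain* $f_1,\dots,f_d\in\mathcal F$ defines the chain-of-thought task

$$\phi(x)=F_1(x)F_2(x)\cdots F_d(x),\qquad F_j=f_j\circ\dots\circ f_1 .$$

The demonstrations show intermediate values but do not name the functions.

**Theorem 2 (Chain-of-Thought Prompting).** *For every world model and every $\varepsilon\in(0,1)$, there is a PCFG with $2^{|\mathcal F|}N^{O(1)}$ rules with the following property. Take any chain of any length $d$, and let $x_1,\dots,x_N$ be a uniformly random ordering of $\Omega$. Then the expected summed zero-one loss on $P_1,\dots,P_N$ is at most*

$$(|\mathcal F|-1)\,d+2 .$$

*The same bound holds for the expected number of $m$ with $M(\phi(x_m)s\mid P_m)<(1-\varepsilon)^2$.*

The proof is in Appendix A.3.

**Remarks.** For fixed $|\mathcal F|$, this is the bound of Hahn and Goyal with the term $R_n$ removed. One polynomial-size grammar serves all $|\mathcal F|^d$ chains, for all $d$. Its documents consist of uniform noise followed by at most one answer, so they repeat a task only by chance. The zero-one bound holds for every $\varepsilon$, and hence for arbitrarily long documents.

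Linear dependence on $d$ is unavoidable for any predictor. Let $\Omega=\mathbb Z_d\times\{0,1\}$, optionally padded by an inert coordinate. Let $\mathcal F$ consist of the maps $(i,b)\mapsto(i+1,\,b\oplus c\,\mathbf 1[i=0])$ for $c\in\{0,1\}$. The answer on $(i,b)$ reveals exactly one step of the chain, a different one for each $i$. On a random chain, the first query with each $i$ is therefore missed with probability at least $1/2$. The expected loss is at least $d/2$, against our upper bound of $d+2$.

**Proof Intuition.** A PCFG can simulate an automaton that reads the prompt backwards and writes the answer forwards. Such an automaton cannot store the chain, but it sees the query first. It consults demonstrations only when the candidates for the current step disagree *on that query*.

A wrong candidate that errs on a fraction $p$ of inputs matters with probability $p$, and takes about $1/p$ demonstrations to refute. Each wrong candidate thus costs at most one demonstration on average, whatever the world model.

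## 2 The Role of Fan-Out

### 2.1 Number of Demonstrations

Theorem 1 uses $2d$ demonstrations for a task that one demonstration determines. This overhead is necessary, and it recurs at every fan-out.

Let $\Omega$ be a field and fix $t\ge1$. A *$t$-shot task* is $\phi(x)=\pi_1(x)\cdots\pi_d(x)$, a string of values of $d$ polynomials of degree less than $t$. Exactly $t$ demonstrations are needed to determine it. The $1$-shot tasks are the constant ones.

**Theorem 3 (Fan-Out Threshold).** *Let $d\le N$.*

*(a) A polynomial-size grammar of fan-out $t+1$ solves every prompt for a $t$-shot task that has at least $t$ demonstrations.*

*(b) A polynomial-size PCFG solves every such prompt that has at least $td+2$ demonstrations.*

*(c) Take any grammar of fan-out $k\le t$ and any distinct $x_1,\dots,x_m$. Put*

$$T=K\,\big(m(d+2)+1\big)^{2k},\qquad b=\Big\lfloor\frac{d}{6r^24^k\,m}\Big\rfloor .$$

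*If $b\ge2$ and $\gamma>0$, the fraction of $t$-shot tasks with $M(\phi(x_m)s\mid P_m)\ge\gamma$ is at most $T^4/(\gamma N^b)$.*

The proofs are in Appendices A.4 and B.2.

**Remarks.** For polynomial-size grammars, $T=N^{O(1)}$. Solving even a $1/N$ fraction of the tasks at fan-out $k\le t$ thus forces $b=O(1)$, that is, $m=\Omega(d)$. On this family, a grammar of fan-out $k$ is a $(k-1)$-shot learner. Part (c) allows arbitrary rule probabilities and arbitrary ambiguity. It concerns the probability of the answer, and has no analogue for the bare $\arg\max$ (Appendix A.5).

**Benefit of Intermediate Steps.** Let $t\ge2$, and suppose the answers also display the steps $h\mapsto hx+c$ of Horner's rule. One demonstration then reveals each coefficient $c$. The construction in (a) now works with two components. Its nonterminals store the two inputs, the step number modulo $t$, and the last symbol of each component.

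At fan-out 2, intermediate steps therefore reduce the number of demonstrations from $\Omega(d)$ to one. For an unrestricted predictor they reduce it only from $t$ to one.

### 2.2 Compressibility of Prompts

**Theorem 4 (Cost of Repetition).** *Take any grammar of fan-out $k$, any $d\ge2$ and any inputs $x_1,\dots,x_n$. For all but a fraction $(nd)^{-2}$ of the constant tasks $w\in\Omega^d$,*

$$-\log M(Q_n)\;\ge\;\Big\lceil\frac nk\Big\rceil\,d\log N-O\big(n\sqrt d\,\log(KNnd)\big).$$

*Conversely, some grammar of fan-out $k$ with $O(1)$ nonterminals achieves $-\log M(Q_n)\le\lceil n/k\rceil\,d\log N+O(n\log(Nd))$ for all $w$. The constants depend only on $k$ and $r$.*

The proof is in Appendix B.3. One consequence is that ICL at any fixed fan-out can be destroyed by adding other data.

**Corollary 5 (Fragility).** *Fix $k$, $r$ and $c$, and let $d$ be sufficiently large, with $d\le N$. Take a grammar with $K,\Lambda\le N^c$ and any ordering of the inputs. For all but a fraction $2/d^2$ of the constant tasks $w$, there is a finite-state distribution $p_w$ of mean length $O(d)$ with the following property. Mixing $p_w$ into the corpus at any weight $\eta\ge1/N$ makes the predictor err on all of $P_1,\dots,P_N$.*

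**Proof Intuition.** Both lower bounds cut a derivation into pieces that are independent given their boundary nonterminals. Arrange the answers as the rows of a matrix. A piece holding $k+1$ entries of one column lets $k+1$ examples share information. A constituent occupies only $k$ intervals, so each set of $k+1$ rows can do this in at most one piece. Consequently only $O(n)$ pieces do it at all, however finely we cut.

### 2.3 Comparison to Hahn and Goyal (2023)

Hahn and Goyal derive ICL from the high probability of the whole prompt. Their informal argument against PCFGs uses the converse implication. Theorem 4 confirms its premise, since a PCFG pays in full for every copy. Theorem 1 refutes its conclusion that no fixed PCFG can copy, given sufficiently many demonstrations. In our grammar the large losses fall on the *inputs*, where the document unexpectedly continues, and ICL is not scored there.

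They also observe that adversarial rules can destroy context-free ICL, whereas their own guarantee survives. Corollary 5 extends this fragility to every fixed fan-out. Their implementation of $n$-fold iteration in a multiple context-free grammar uses fan-out $n$. By Theorem 4, fan-out $\Omega(n)$ is necessary if the task is to be paid for only $O(1)$ times.

Our grammars are not built to satisfy their closure assumptions. Theorem 2 is nontrivial for only finitely many prompts, however. The closure rules can be mixed in at a sufficiently small weight while keeping every solved prompt among them solved.

## 3 Discussion and Related Work

**Role of Pretraining Data.** Chan et al. (2022) and Chen et al. (2024) give experimental evidence that bursty or parallel structure promotes ICL. Riechers et al. (2025) derive in-context reduction of loss for sequences drawn from the training distribution. Our prompts are highly atypical of that distribution. The results show that repeated tasks are not logically necessary for ICL in the ideal predictor. They are compatible with repetition being its cause in real corpora.

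**Chain of Thought.** Learning from intermediate values goes back at least to Rivest and Sloan (1988), and our automaton maintains a version space (Mitchell, 1982). Joshi et al. (2025) and Doron-Arad et al. (2026) give sample and mistake bounds for learning algorithms that observe chains of thought. In Theorem 2, the learner must be the conditional distribution of one small PCFG.

**Formal Languages.** The correspondence between linear grammars and finite transducers is due to Rosenberg (1967). Icard (2020) studies the effect of conditioning on classes of probabilistic grammars. The finite-state limitation on copying is a standard memory argument; see Jelassi et al. (2024).

Strictness of the fan-out hierarchy for languages is classical (Seki et al., 1991), and Filmus (2011) bounds the size of context-free grammars for squares. Our decomposition follows Bar-Hillel et al. (1961) and the sum-of-products method for monotone circuits (see Martens and Medabalimi, 2014). The swap in Appendix B.2 is a weighted form of the interchange argument of Ogden et al. (1985). Bounds on languages or joint probabilities do not by themselves constrain conditional prediction, as Theorem 1 shows. To our knowledge, the threshold in Theorem 3 and the rate in Theorem 4 are new.

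**Limitations and Future Work.** Our grammars are artificial, and we make no claim about models trained on finite samples from them. Theorem 2 needs the intermediate values. We prove neither an upper nor a lower bound for PCFGs on long compositions whose intermediate values are hidden.

## 4 Conclusion

Iteration is not necessary for in-context learning. Context-free pretraining distributions already yield copying and order-optimal learning of chains of thought. Additional fan-out reduces the number of demonstrations at a sharp threshold. What iteration supplies, and no fixed fan-out can, is a guarantee that survives the addition of other data.

## A Proofs of the Upper Bounds

### A.1 Preparatory Lemmas

An *answer map* is a partial function $a:\Sigma^*\to\Sigma^*$ with three properties:

- $|a(u)|=O(1+|u|)$;
- $s$ occurs in $a(u)$ at most as the last symbol;
- $a(u)$ is empty unless $u$ ends in an object.

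Suppose the terminals in a grammar's rules are classed as input or output. The grammar *implements* $a$ if its derivations correspond bijectively to the strings $u$ in the domain of $a$. The derivation for $u$ must yield the input terminals $u$ followed by the output terminals $a(u)$.

**Lemma 6.** *Let a grammar implement an answer map $a$, and put $\theta=\varepsilon/|\Sigma|$. There are rule probabilities under which the derivation for $u$ has probability proportional to $\theta^{|u|}$. For these, $M(a(P_m)\mid P_m)\ge(1-\varepsilon)^2$ whenever $m\ge2$ and $P_m$ is in the domain.*

*Proof.* Give each rule the weight $\theta^i$, where $i$ is its number of input terminals. The total weight of all derivations is $Z\le\sum_u\theta^{|u|}=1/(1-\varepsilon)$. After useless nonterminals are deleted, each nonterminal $A$ therefore has a finite positive total weight $Z_A$.

Normalize as usual (Chi, 1999): multiply the weight of a rule with parent $A$ and children $A_1,\dots,A_l$ by $Z_{A_1}\cdots Z_{A_l}/Z_A$. These are rule probabilities, and the factors telescope to give $\theta^{|u|}/Z$. The mean document length is finite.

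Consider an occurrence of $P=P_m$ in $u\,a(u)$. Its last separator is followed by $x_m$, so that separator lies in $u$. It is not the last symbol of $u$, since $a(u)$ would then be empty. Hence the occurrence lies inside $u$, and

$$Z\,W(P)\le\sum_{v,v'\in\Sigma^*}\theta^{|vPv'|}=\frac{\theta^{|P|}}{(1-\varepsilon)^2}.$$

The derivation for $u=P$ gives $Z\,W(P\,a(P))\ge\theta^{|P|}$. ∎

A *reader* is a deterministic finite automaton that scans $u$ from right to left and appends a string to its output at each transition. When we say that it halts, we mean that it scans the rest of $u$ silently.

**Lemma 7.** *Suppose a reader computes an answer map $a$, defined on all of $\Sigma^*$, and writes nothing unless $u$ ends in $sx$ for some $x\in\Omega$. Then a context-free grammar of size polynomial in the reader implements $a$. If the reader halts within $P_m$, $m\ge2$, with output $ys$ for some $y\in\Omega^d$, then $y$ is the unique $\arg\max$ prediction for every $\varepsilon\in(0,1)$.*

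*Proof.* Use a nonterminal $[q]$ for each state. For a transition from $q$ to $q'$ that reads $\sigma$ and writes $o$, add the rule $[q']\to\sigma\,[q]\,o$. Let the initial state's nonterminal also derive the empty string, and add $S\to[q]$ for every $q$. By induction, derivations from $[q]$ correspond bijectively to the strings $u$ that lead the reader to $q$, and they yield $u\,a(u)$.

For $y'\in\Omega^d$, consider the occurrences of $P_my's$. Those inside $u$ have a total weight independent of $y'$, because $u$ is uniform given its length. In any other occurrence, $P_m$ still lies inside $u$ and the output is nonempty. So $u$ does not end in two objects, and it must end with $P_m$. The output is then $ys$. Such occurrences have positive weight for $y'=y$, and do not exist otherwise. ∎

### A.2 Proof of Theorem 1

Class the underlined terminals in (1) as output. All input terminals precede all output terminals.

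**The input determines the derivation.** Parse $u$ from the right. Its last symbol comes from $B\to\bullet$. Then repeat the following steps.

1. Remove a yield $\bullet^is\,\bullet^i$ of $R$. Here $i$ must be the number of symbols after the last remaining separator.
2. Remove two objects.
3. Remove a second string $\bullet^{i'}s\,\bullet^{i'}$, with $i'$ forced in the same way.
4. Remove one object $\sigma$.

If $i'>0$, the removed symbols came from the recursive rule for $B$, and we continue. If $i'=0$, they came from the second rule for $S$, and the remainder came from $S\to\circ S$. So (1) implements an answer map $a$.

**The answer is correct.** Each demonstration has $\ell=d+1$ objects, and $w_{p-1}$ is at position $p$. Suppose a rule reads $\sigma$ at position $p\ge2$ of some demonstration.

The first reflection is $s$ if $p=\ell$, and $\bullet R\,\bullet$ otherwise. It consumes the remaining $\ell-p$ objects, a separator, and $\ell-p$ objects of the next demonstration. This leaves $p$ objects in that demonstration. Then $\bullet\bullet R$ consumes these $p$ objects, a separator, and $p-2$ further objects. The next symbol is at position $p-1$, two examples later.

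Use $S\to\circ S$ to reach position $\ell$ of demonstration $m-2d$. The successive rules read $w_d,\dots,w_1$ and arrive at $x_m$, which $B\to\bullet$ consumes. The outputs appear from the innermost rule outwards, giving $w_1\cdots w_d\,s$. Thus $a(P_m)=ws$, and Lemma 6 applies. ∎

### A.3 Proof of Theorem 2

There are only $N$ prompts, so we may assume $d\le N$.

**The reader.** A *block* is a maximal run of objects together with the separator on its left. The reader first reads the query block $sx$. It reads one more block, with $d+1$ objects, to measure $d$. It sets $v=x$, and for $j=1,\dots,d$ does the following.

1. Set $V=\mathcal F$.
2. While the functions in $V$ disagree at $v$, read the next block $s\,y_0\cdots y_d$ and delete from $V$ every $g$ with $g(y_{j-1})\ne y_j$.
3. Replace $v$ by the common value $g(v)$ for $g\in V$, and write it.

Finally it writes $s$ and halts. It also halts if a block is malformed, if $d\notin[1,N]$, or if $V$ becomes empty. Its state holds $d$, $j$, $v$, $V$, a position in the block, and one buffered object. So there are $O(2^{|\mathcal F|}N^5)$ states.

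On a prompt for the chain, $f_j$ is never deleted during step $j$, so everything written is correct. By Lemmas 6 and 7, it suffices to bound the expected number of prompts on which the reader does not finish.

**Charging unfinished prompts.** We charge one each for $m=1,2$. For $m\ge3$, the complete blocks have inputs $x_m,x_{m-1},\dots,x_2$, in reading order. These are distributed as the first $m-1$ entries of a uniformly random ordering $z_1,\dots,z_N$ of $\Omega$. We may therefore run the reader once, on $z$, and count the times $i\ge2$ at which it is unfinished after reading $z_1,\dots,z_i$.

Let $F_0$ be the identity. For $g\in\mathcal F\setminus\{f_j\}$, define

$$E_{j,g}=\{x:\ g(F_{j-1}(x))\ne F_j(x)\}.$$

Let $i_j$ be the time at which step $j$ begins, or $\infty$ if it never does. This is a stopping time. Suppose the reader is waiting in step $j$ at time $i$. Then some $g\in V$ disagrees with $f_j$ at $v$. For this $g$,

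$$z_1\in E_{j,g},\qquad i\ge i_j,\qquad z_{i_j+1},\dots,z_i\notin E_{j,g}.\tag{2}$$

There are $(|\mathcal F|-1)d$ pairs $(j,g)$. It remains to show that, for each pair, the expected number of times $i\le N$ satisfying (2) is at most one.

**Bounding the wait.** Write $E=E_{j,g}$, which we may assume nonempty, and condition on $z_1\in E$. Put

$$e_i=|E\setminus\{z_1,\dots,z_i\}|,\qquad H_i=\frac{N-i+1}{e_i+1}.$$

Given $z_1,\dots,z_i$, the expected number of $i'\in[i,N]$ for which $z_{i+1},\dots,z_{i'}$ avoid $E$ equals $H_i$. Indeed, the $e_i$ remaining elements of $E$ divide the other remaining elements into $e_i+1$ gaps of equal expected size.

The sequence $H_i$ is a supermartingale. If $e_i=0$, it decreases. If $e=e_i\ge1$ and $n'=N-i$, then

$$\mathbb E[H_{i+1}\mid z_1,\dots,z_i]=\frac e{n'}\cdot\frac{n'}{e}+\frac{n'-e}{n'}\cdot\frac{n'}{e+1}=\frac{n'+1}{e+1}=H_i .$$

By optional stopping, $\mathbb E\big[H_{i_j}\mathbf 1[i_j\le N]\big]\le H_1=N/|E|$. The conditioning event has probability $|E|/N$, so the pair contributes at most one. ∎

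### A.4 Proof of Theorem 3(a) and (b)

We use Lemma 6 with $\varepsilon=1/4$, so that $(1-\varepsilon)^2>1/2$.

**(a)** Let the domain of $a$ consist of the strings

$$u=v\;x_1y_1s\cdots x_ty_ts\;x .$$

Here $v$ is empty or ends in $s$, the $x_i$ are distinct objects, and the $y_i$ are strings of objects of equal positive length. This factorization of $u$ is unique. Put $a(u)=ys$, where the $j$-th symbol of $y$ is obtained by interpolating the $j$-th symbols of $y_1,\dots,y_t$ and evaluating at $x$.

For each $(x_1,\dots,x_t,x)$, one nonterminal derives the tuples $(y_1,\dots,y_t,y)$ by appending one symbol to every component at a time. A start rule assembles $u\,a(u)$, with $v$ generated by an unambiguous regular grammar. This implements $a$ with fan-out $t+1$ and $O(N^{t+1})$ nonterminals.

**(b)** A reader stores the query and measures $d$ as before. For each $j$, it reads $t$ new blocks, stores their inputs and $j$-th answer symbols, and writes the interpolated value. It then writes $s$. It has $N^{O(t)}$ states and uses $td+1$ blocks besides the query. Every demonstration except the first supplies a block. Apply Lemmas 6 and 7. ∎

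### A.5 Probability versus Arg Max

Consider the grammar for $\circ^*\sigma RR\,\sigma\,\circ^*$, with weight $\theta$ per symbol, normalized as in Lemma 6. Let $P_m$ be a prompt for $\phi\equiv w$ with $m\ge3$.

Group the terms of $W(P_mys)$ by the positions of the two $\sigma$'s and the two central separators. A group's weight depends on $y$ only if both $\sigma$'s lie in the occurrence and the second lies in $y$. The first then lies at the same position two examples earlier. Hence

$$W(P_mys)=c_0+\sum_jc_j\,\mathbf 1[y_j=w_j],\qquad c_j>0 .$$

So two demonstrations make $w$ the $\arg\max$, although by Theorem 3(c) its probability is typically exponentially small in $d$.

## B Proofs of the Lower Bounds

### B.1 Preparatory Lemmas

Fix $m$, and let $L=m(d+2)$ be the length of $Q_m$. Put $T=K(L+1)^{2k}$. Among the positions $[L]=\{1,\dots,L\}$, *row* $i$ consists of the $d$ positions of the $i$-th answer. *Column* $j$ consists of the $j$-th position of every row.

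**Tags and spans.** A *located derivation* is a derivation together with a window of $L$ consecutive positions of its document. For $u\in\Sigma^L$, the quantity $W(u)$ is the total probability of the located derivations whose window reads $u$. In particular, $\sum_{u\in\Sigma^L}W(u)\le\Lambda$.

Label each boundary in the document by the number of window positions to its left. The *tag* of a nonterminal node consists of its nonterminal and the labels at both ends of each component. There are at most $T$ tags.

Located derivations correspond bijectively to labelled trees obeying local constraints:

- the root has ends $(0,L)$;
- the ends of each component agree with the concatenation that forms it;
- each terminal has ends $(0,0)$, $(L,L)$ or $(i-1,i)$.

The *span* of a node is the set of window positions it derives. It is a union of at most $k$ intervals, and is determined by the tag. A node is *principal* if its span is nonempty and no ancestor has the same span. The nonempty spans form a tree under inclusion. In this tree, each span of size at least two is the disjoint union of at most $r$ children.

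**Cells.** Take a family of spans from a located derivation and add $[L]$ to it. The *cell* of a member is that member minus all smaller members inside it. The cells partition $[L]$.

For a set $\tau$ of tags, let $W_\tau(u)\le W(u)$ count only those located derivations in which every tag of $\tau$ is carried by a principal node. If $W_\tau\ne0$, the spans of $\tau$ define cells. The *type* $\lambda$ of a cell consists of its own tag and the tags of the members immediately inside it. The type determines the cell, which we write $Y_\lambda$.

**Lemma 8 (Factorization).** *There are nonnegative functions $g_\lambda$, depending only on $\lambda$, such that whenever $W_\tau\neq0$,*

$$W_\tau(u)=\prod_{\lambda}g_\lambda(u|_{Y_\lambda}),$$

*where the product runs over the cells of $\tau$.*

*Proof.* A tag is carried by at most one principal node. Cut the tree at the principal nodes named by $\tau$. This gives one fragment per cell, with prescribed tags at its root and its holes.

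The labelling constraints can be checked within each fragment. So can the requirement that each hole be principal, since it says that the hole's parent has a larger span. The fragments can therefore be chosen independently, and their probabilities multiply. Let $g_\lambda(y)$ be the total weight of the admissible fragments whose window terminals read $y$. ∎

**Lemma 9 (Cutting).** *Mark $D$ positions of a located derivation, and let $b\ge2$. There is a family of $q$ spans whose cells each contain between $b$ and $rb$ marked positions, such that fewer than $b$ marked positions lie outside these cells. In particular,*

$$\frac{D-b}{rb}<q\le\frac Db .$$

*Proof.* Repeatedly select a minimal span that contains at least $b$ unassigned marked positions, and assign these positions to it. Each of its children contains fewer than $b$ of them, so it receives at most $rb$. No later selection lies inside it. The assigned positions are therefore exactly the marked positions of its cell. ∎

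Call a cell *crowded* if it contains $k+1$ positions of one column.

**Lemma 10 (Few Crowded Cells).** *Any family of spans of a located derivation has at most $2r4^km$ crowded cells.*

*Proof.* For each crowded cell $Y$, choose a column $j(Y)$ and a set $I(Y)$ of $k+1$ rows whose positions in that column lie in $Y$.

We first show that $Y\mapsto I(Y)$ is injective. Suppose $I(Y)=I(Y')=I$ with $Y\ne Y'$. The columns $j=j(Y)$ and $j'=j(Y')$ differ, since cells are disjoint. The two spans are nested or disjoint. After exchanging names if necessary, the span $X$ of $Y$ is disjoint from $Y'$.

For rows $i<i'$ in $I$, one of the positions $(i,j')$ and $(i',j')$ lies between $(i,j)$ and $(i',j)$. So the $k+1$ positions $(i,j)$, $i\in I$, lie in different intervals of $X$. This is impossible.

We now count. A span *splits* a row if it contains some but not all of that row. A union of $k$ intervals splits at most $2k$ rows. Let $Y$ be a crowded cell with span $X$.

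- Suppose $X$ contains an entire row of $I(Y)$. For each row, at most one cell both meets the row and has a span containing it. Indeed, two such spans would be nested, and the outer cell would miss the inner span. This case accounts for at most $m$ cells.
- Otherwise $X$ splits every row of $I(Y)$. In the tree of all spans, take the largest span $X'\supseteq X$ that still does. The parent of $X'$ is the smallest span containing one of these rows. There are thus at most $rm$ possibilities for $X'$, and at most $4^k$ possibilities for $I(Y)$ given $X'$.

By injectivity, the total is at most $m+r4^km\le 2r4^km$. ∎

### B.2 Proof of Theorem 3(c)

Write $P_\phi$ and $Q_\phi$ for the $m$-th prompt of $\phi$ and its completion. Suppose a fraction $\delta>0$ of the tasks satisfy $W(Q_\phi)\ge\gamma W(P_\phi)>0$.

**Finding an uncrowded cell.** In any located derivation, mark the last row and apply Lemma 9. The choice of $b$ gives $q>4r4^km$.

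Each selected span lies immediately inside at most one other. So at least $q/2$ of them have at most one selected span immediately inside. By Lemma 10, one of these has an uncrowded cell. This cell is specified by at most two tags, and it contains at least $b$ positions of the last row.

It follows that $W\le\sum_\tau W_\tau$, where the sum runs over at most $T^2$ tag sets, each defining such a cell. By pigeonhole, there are one set $\tau$ and a set $G$ of tasks of density at least $\delta/T^2$ such that

$$W_\tau(Q_\phi)\ge\frac{\gamma}{T^2}\,W(P_\phi)\qquad\text{for all }\phi\in G.\tag{3}$$

Let $Y$ be this cell. Let $J$ be the set of columns in which it meets the last row, so that $|J|\ge b$.

**Finding tasks that the cell cannot distinguish.** In each column of $J$, the cell $Y$ contains at most $k-1\le t-1$ prompt positions. The values of a random polynomial of degree less than $t$ at up to $t$ distinct points are independent and uniform. Different columns are independent. So for a random task, $\phi(x_m)|_J$ is uniform on $\Omega^J$ given the prompt symbols in $Y$.

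Choose a value of these prompt symbols given which $G$ has density at least $\delta/T^2$. We obtain a set $C\subseteq G$ with

$$|C|\ge\delta N^b/T^2,$$

whose members agree on the prompt symbols in $Y$ and have pairwise different $\phi(x_m)|_J$.

**Swapping.** For $\phi,\psi\in C$, let $y_{\phi\psi}$ agree with $\psi(x_m)$ on $J$ and with $\phi(x_m)$ elsewhere. Exchanging the contents of $Y$ between $Q_\phi$ and $Q_\psi$ leaves both prompts intact. It produces $P_\phi y_{\phi\psi}s$ and $P_\psi y_{\psi\phi}s$. By Lemma 8,

$$W_\tau(P_\phi y_{\phi\psi}s)\,W_\tau(P_\psi y_{\psi\phi}s)=W_\tau(Q_\phi)\,W_\tau(Q_\psi).$$

Using $W\ge W_\tau$, inequality (3) and the AM–GM inequality,

$$M(y_{\phi\psi}s\mid P_\phi)+M(y_{\psi\phi}s\mid P_\psi)\ge\frac{2\gamma}{T^2}.$$

Sum over all $(\phi,\psi)\in C^2$. For fixed $\phi$ the strings $y_{\phi\psi}$ are distinct, so the left side sums to at most $2|C|$. Hence $|C|\le T^2/\gamma$, and $\delta\le T^4/(\gamma N^b)$. ∎

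### B.3 Proof of Theorem 4

Use the preceding notation with $m=n$, and write $Q_w$ for the completed prompt of $\phi\equiv w$.

**Cutting the derivations.** Mark all $nd$ answer positions, and apply Lemma 9 with $b=\lceil\sqrt d\,\rceil\le2\sqrt d$. Each located derivation yields a set $\tau$ of at most $n\sqrt d$ tags. So $W\le\sum_\tau W_\tau$, with at most $(T+1)^{n\sqrt d}\le T^{2n\sqrt d}$ terms.

Fix one such $\tau$. By Lemma 10, its crowded cells contain at most $4r^24^kn\sqrt d$ answer positions in total. A column with $e$ positions in crowded cells meets at least $\lceil(n-e)/k\rceil\ge\lceil n/k\rceil-e$ cells. Let $J_\lambda$ be the set of columns that $Y_\lambda$ meets. Summing over columns gives

$$\sum_\lambda|J_\lambda|\ge\lceil n/k\rceil\,d-4r^24^kn\sqrt d .\tag{4}$$

**Normalizing.** Let $Z_\lambda=\sum_yg_\lambda(y)$. By Lemma 8,

$$\prod_\lambda Z_\lambda=\sum_uW_\tau(u)\in(0,\Lambda].$$

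So each $\mu_\lambda=g_\lambda/Z_\lambda$ is a probability distribution, and $W_\tau(u)\le\Lambda\prod_\lambda\mu_\lambda(u|_{Y_\lambda})$.

**Bounding each factor.** The restriction $Q_w|_{Y_\lambda}$ is an injective function of $w|_{J_\lambda}$. For uniform $w$, therefore, $\mathbb E\,\mu_\lambda(Q_w|_{Y_\lambda})\le N^{-|J_\lambda|}$.

There are at most $T^h$ types consisting of $h$ tags. Apply Markov's inequality and a union bound. Outside a set of $w$ of measure at most $\sum_{h\ge1}T^{-2h}\le(nd)^{-2}$, every type that occurs satisfies

$$\mu_\lambda(Q_w|_{Y_\lambda})\le T^{3h(\lambda)}N^{-|J_\lambda|},$$

where $h(\lambda)$ is its number of tags.

For each $\tau$ we have $\sum_\lambda h(\lambda)\le2n\sqrt d+1$. Multiplying the factors, applying (4) and summing over $\tau$ gives

$$W(Q_w)\le\Lambda\;T^{\,8n\sqrt d+3}\;N^{-\lceil n/k\rceil d+4r^24^kn\sqrt d}.\tag{5}$$

Dividing by $2+\Lambda$ proves the lower bound.

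**Tightness.** Let a document be a sequence of groups, ending after each group with probability $1/2$. A group consists of $k$ examples with independent uniform inputs and a common answer. One nonterminal with $k$ components generates this answer, one uniform object at a time, and stops with probability $1/d$ after each.

Then $\Lambda=2k(d+2)$. Since $(1-1/d)^{d-1}\ge1/3$, a document begins with $Q_w$ with probability at least $N^{-n}(6dN^d)^{-\lceil n/k\rceil}$. ∎

### B.4 Proof of Corollary 5

For $m,d\le N$, both $T$ and $\Lambda$ are $N^{O(1)}$. For sufficiently large $d$, inequality (5) thus gives $W(Q_m)\le N^{-5m}$ for all $m\le N$. The exceptional $w$ have measure at most $\sum_m(md)^{-2}\le2/d^2$.

Fix $w'\in\Omega^d$ with $w'\ne w$. Under $p_w$, a document has $j\ge1$ examples with probability $3\cdot4^{-j}$, and its inputs are independent and uniform. Its last answer is $w'$, and all earlier answers are $w$. The expected counts $W'$ under $p_w$ are

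$$W'(P_mw's)=N^{-m}\sum_{j\ge m}3\cdot4^{-j}=4\,(4N)^{-m},$$

$$W'(P_mws)=N^{-m}\sum_{j>m}3(j-m)\,4^{-j}=\tfrac43\,(4N)^{-m}.$$

In the mixture, these documents favour $w'$ over $w$ by $\tfrac83\eta(4N)^{-m}\ge N^{-4m}$. This exceeds the grammar's entire contribution to the correct answer, which is at most $N^{-5m}$. So $w$ is not the prediction on any $P_m$. ∎
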